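# Strong Feedback Learns Convex Relaxations and Can Exponentially Outperform Weak Feedback under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong feedback entered models of credit assignment as a more realistic substitute for infinitesimal nudging. We show that it also changes what a network can learn. We study a variant of strong deep feedback control in which the output target lies beyond the range of the neurons, signals take one step to cross a layer, and every layer sees the input. The feedback weights are fixed, sparse and random, and all layers learn at once with a local rule.

For every fixed $k$, a network of polynomial size, after polynomially many trials on any data sequence, has average loss at most $\varepsilon$ above the hinge loss of the best polynomially bounded level-$k$ Sherali–Adams relaxation. The network is given neither the objective, nor the constraints, nor a solver. If the relaxation identifies the labels with a margin, the total number of mistakes is polynomial. One fixed nonlocal operation per layer extends these results to sum-of-squares relaxations.

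This class contains tasks on which backpropagation with bitwise losses, and its weak-feedback approximations, need exponentially many updates in any architecture. The separation holds for bounded, population-averaged updates with inverse-polynomial noise. In the same model, no rule of fixed polynomial degree in the label learns the whole hierarchy.

## 1. Introduction

Local learning rules are commonly justified by showing that they approximate backpropagation (BP) or a related gradient method. The output is nudged slightly towards the label, and synapses read off the linear response of the network (Scellier & Bengio, 2017; Whittington & Bogacz, 2017; Meulemans et al., 2021). Strong deep feedback control (Strong-DFC) abandons this limit. A controller moves neural activity by a large amount, and plasticity reduces the need for that intervention (Meulemans et al., 2022a;b). Under alignment and stability assumptions, its updates descend a control cost. This leaves two questions open. Can strong feedback provably teach a deep nonlinear network a substantial computation? Can it teach anything that weak feedback cannot?

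Existing guarantees for deep learning need particular structure in the task or the architecture. Layerwise training learns hierarchies in which some labels are simple functions of the input and the others are simple functions of earlier labels (Daniely, 2026). It also learns random hierarchy models (Ren et al., 2026) and the denoisers of an unrolled message-passing algorithm (Karan et al., 2024). Structured prediction covers labels that solve an unknown optimization problem, but its algorithms call a solver (Taskar et al., 2003; Kulesza & Pereira, 2007; Meshi et al., 2016). Replacing the solver by a trained cascade of predictors is an established idea (Ross et al., 2011). We know of no proof that a generic trained network attains the guarantee of the relaxation.

Here, we prove such a guarantee for a variant of Strong-DFC with saturating feedback, a transmission delay and input connections to every layer. Weak feedback tells a hidden neuron a linear function of the label. Feedback that saturates the neuron can tell it a conjunction of label bits. Each layer then learns to estimate the low-order marginals of the label from the estimates below it. If those estimates violate a constraint or score poorly under the unknown objective, the next layer can reduce their error. The error cannot fall indefinitely, so some layer must nearly solve the relaxation on average.

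We then prove that the nonlinear response is necessary when updates are averaged over the population and slightly noisy. Our network learns to invert a three-cell XOR rule on a ring in polynomial time, whereas every bounded rule that is affine in the label needs exponential time. Every output bit in this task is a long parity, so there is no easy label from which a hierarchy could start.

Several ingredients have precedents. Frenkel et al. (2021) project labels directly onto hidden layers. Our single-neuron estimate is of the type proved by Helmbold et al. (1999). Telescoping squared errors along a chain of regressors appears in Globus-Harris et al. (2023) and in Kearns et al. (2025), the closest work in technique. The lower bound adapts the parity arguments of Blum et al. (1994) and Abbe & Sandon (2020). Nonlinear transformations of real labels are known to defeat such bounds (Chen et al., 2021; Joshi et al., 2024). For our binary labels, transforming the outputs one at a time does not help.

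## 2. Background

**Deep feedback control.** Inputs satisfy $x\in\mathbb R^d$ and $\|x\|\le1$, and labels satisfy $y\in\{0,1\}^n$. The network has $L$ fully connected layers of at most $K$ neurons, with activation $\phi(v)=\min(1,\max(0,v))$. Layer $i$ has activity $\mathbf r_i$ and presynaptic vector $\mathbf s_i=(\mathbf r_{i-1},x,1)$, where $\mathbf r_0$ is empty. Discretizing the DFC dynamics with a step of one membrane time constant gives

$$\mathbf r_i[m+1]=\phi\big(W_i\mathbf s_i[m]+Q_i\mathbf u[m]\big).\tag{1}$$

Here $\mathbf u$ is the control signal and $Q_i$ holds the feedback weights. At every step, the forward weights follow the dendritic prediction rule used by DFC (Urbanczik & Senn, 2014):

$$W_i\leftarrow W_i+\eta\,\big(\mathbf r_i[m+1]-\phi(W_i\mathbf s_i[m])\big)\,\mathbf s_i[m]^T.\tag{2}$$

The update vanishes when $\mathbf u=0$, so plasticity can stay on throughout.

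**Convex relaxations.** Fix $1\le k\le n$. A *pattern* is a pair $(S,\sigma)$ with $S\subseteq[n]$, $1\le|S|\le k$ and $\sigma\in\{0,1\}^S$. The number $N$ of patterns satisfies $\max(2n,2^k)\le N\le(2n)^k$. Define $c(y)\in\{0,1\}^N$ by

$$c_{S,\sigma}(y)=\mathbf 1[y_S=\sigma].$$

Its $2n$ coordinates with $|S|=1$ form the vector $\bar y$, which encodes each bit as a one-hot pair.

The level-$k$ polytope $\mathcal P_k$ of Sherali & Adams (1990) consists of the vectors $p\in\mathbb R^N$ such that each $p_{S,\cdot}$ is a probability distribution and these distributions agree on overlaps. The Hamming distance extends to $\mathbb R^N$ as

$$\Delta(p,y)=\tfrac12\sum_{j=1}^n\big(1-p_{j,y_j}+p_{j,1-y_j}\big).$$

A *program of size* $B\ge1$ is a triple $(\Theta,A,b)$ with $\|\Theta\|_F\le B$ and $\|A\|_{\rm op}\le B$, such that $Ac(y)=b$ for every label that occurs. The choice $A=0$, $b=0$ is always allowed. The program gives a candidate label $z$ the score $F(x,z)=\langle\Theta x,c(z)\rangle$. Its relaxed hinge loss is

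$$h(x,y)=\max_{p\in\mathcal P_k}\Big\{\Delta(p,y)+\langle\Theta x,\,p-c(y)\rangle-\|Ap-b\|\Big\}\ \ge0.\tag{3}$$

For $A=0$, this is the usual training objective of relaxed structured prediction (Meshi et al., 2016). It is zero when the relaxation selects $y$ with a margin.

## 3. Learning convex relaxations with strong feedback

We now specify the feedback and show that the network competes with every program of bounded size. The proofs are in Appendix A.

**Saturating feedback.** The output layer has $2n$ neurons, one for each coordinate of $\bar y$. We use a proportional-integral controller whose target overshoots the label:

$$\mathbf e[m]=(k^2+1)\bar y-\mathbf r_L[m],\qquad \mathbf u[m]=g\Big(\mathbf e[m]+\sum_{0\le m'<m}\alpha_{m-m'}\mathbf e[m']\Big).\tag{4}$$

The gain $g$ is positive, and the coefficients $\alpha_j\ge0$ are arbitrary. A neuron is *tuned* to $(S,\sigma)$ if its row $\mathbf q$ of feedback weights satisfies

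$$\mathbf q\cdot\mathbf u=\sum_{j\in S}\big(u_{j,\sigma_j}-k\,u_{j,1-\sigma_j}\big).\tag{5}$$

Each output neuron is tuned to its own singleton pattern. Feedback weights never change.

**Trials.** An input is presented for $L$ steps with $\mathbf u=0$, which brings the network to its free state $\mathbf r^-$. The controller then acts during steps $m=0,\dots,M-1$, for some $M\ge1$. We measure the loss before control begins:

$$\mathcal L=\tfrac12\|\mathbf r_L^--\bar y\|^2.$$

Each bit is predicted by the larger of its two outputs. A wrong or tied bit implies $\mathcal L\ge1/4$.

To cover batches and noise, let trial $t$ present a distribution $\mu_t$ of examples. They run in parallel with shared weights, and (2) is averaged over them. Online learning is the case of a point mass. At each controlled step, each $W_i$ may also receive a perturbation $\eta\Xi$ with $\|\Xi\|_F\le\tau$. Both $\mu_t$ and $\Xi$ may depend arbitrarily on the past.

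**The learning guarantee.** Put $R=\sqrt{K+N+2}$ and $C=12N^{3/2}(B+\sqrt n)$.

**Theorem 1.** *Consider the network (1)–(2) with controller (4). Assume Condition 1, and let the rows of the initial forward weights have norm at most one. For $0<\varepsilon\le1$, choose*

$$L\ge1+\frac{8MNC^2}{\varepsilon^2},\qquad \eta=\frac{\varepsilon}{24LMNR^2},\qquad T\ge T_0:=1296\,M\Big(\frac{LNR}{\varepsilon}\Big)^2,$$

*together with $g\ge RT+1$ and $\tau\le\varepsilon/(12LMT)$. Then, for every sequence of $T$ trials and every program of size $B$,*

$$\frac1T\sum_{t=1}^T\mathbb E_{\mu_t}\mathcal L\ \le\ \frac1T\sum_{t=1}^T\mathbb E_{\mu_t}h+\varepsilon.\tag{6}$$

**Condition 1.** Every hidden layer contains a neuron tuned to each pattern.

If hidden neurons choose their patterns independently and uniformly, a width of $N\log(NL/\delta)$ ensures Condition 1 with probability at least $1-\delta$, by a union bound. For fixed $k$ and $M$, all resources are therefore polynomial in $n,d,B$ and $1/\varepsilon$. No alignment of forward and feedback weights is required, and zero initialization is allowed.

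For independent samples from a fixed distribution, taking expectations in (6) gives a generalization bound. The network at a uniformly random trial has expected test loss at most $\mathbb Eh+\varepsilon$.

**Control is needed only finitely often.** When the hinge loss vanishes, we obtain a deep counterpart of the perceptron convergence theorem (Novikoff, 1962).

**Corollary 2.** *Take the network of Theorem 1 with $\varepsilon=1/5$ and $T=\lceil T_0\rceil$, and engage the controller only after a wrong prediction. On any infinite sequence of examples for which one program of size $B$ has $h=0$, the network makes fewer than $T$ mistakes. In particular, the total control $\sum\|Q\mathbf u\|^2$ is finite.*

**Which tasks are learned.** Two standard families illustrate the scope of the theorem. The structure described below is never shown to the network.

**Proposition 3.**

*(a) Let $A=0$ and $b=0$. Suppose that, for each $x$, the interaction graph of $F(x,\cdot)$ has treewidth less than $k$. Then $h$ equals the exact structured hinge loss,*

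$$h(x,y)=\max_z\big\{\|z-y\|_1+F(x,z)-F(x,y)\big\}.$$

*(b) Let $A_0$ be totally unimodular. Suppose that, on every example, $\Theta_0x$ is an integer vector and $y$ is the unique maximizer of $\langle\Theta_0x,z\rangle$ over $\{z\in\{0,1\}^n:A_0z=b_0\}$. Then a level-1 program of size polynomial in $n$ and $\|\Theta_0\|_F$ has $h=0$.*

In (a), two bits are adjacent if they belong to a pattern on which $\Theta x$ is nonzero. This covers inference in graphical models of bounded treewidth with an unknown graph. Part (b) covers weighted bipartite perfect matching and unit-capacity minimum-cost flow, with polynomially bounded integer costs and unique optima.

**From linear to semidefinite relaxations.** For even $k$, let $X(p)$ be the moment matrix indexed by sets $I,J\subseteq[n]$ of size at most $k/2$. Its diagonal entries are one, and its other entries are

$$X(p)_{I,J}=\sum_\sigma(-1)^{\|\sigma\|_1}\,p_{I\triangle J,\sigma}.$$

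The set $\mathcal P_k^+=\{p\in\mathcal P_k:X(p)\succeq0\}$ is at least as tight as the degree-$k$ sum-of-squares relaxation of the cube (Lasserre, 2001). Let $Z(p)$ be $X(p)/N$ with its positive eigenvalues replaced by zero.

**Theorem 4.** *Designate one tuned neuron per pattern in each hidden layer, and let $p_i$ be their activities. Append the entries of $Z(p_i)$ to $\mathbf s_{i+1}$. Then Theorem 1 and Corollary 2 hold with $\mathcal P_k^+$ in place of $\mathcal P_k$ in (3).*

The map $Z$ is fixed and independent of the task, but it is not local.

**Continuous time.** Appendix A.6 proves Theorem 1 for leaky-integrator neurons as well, with fixed relay layers and brief control pulses in place of the one-step delay.

## 4. Separating strong from weak feedback

We compare learning rules by how their updates depend on the label.

**The order of a rule.** In each round, a *rule of order $r$* chooses a vector-valued function $G(x,y)$ that is a polynomial of degree at most $r$ in $y$ and satisfies $\|G(x,y)\|\le1$ for all $x,y$. The dimension of $G$ is unrestricted, as is its dependence on $x$, on earlier rounds and on internal randomness. The rule observes the population average $\mathbb E\,G(x,y)$, corrupted either by an error of norm at most $\tau$ or by Gaussian noise $\mathcal N(0,\tau^2I)$. It finally outputs any predictor.

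Every function of one bit is affine. BP on a loss $\sum_j\ell_j(f(x),y_j)$ therefore has order one, for any network $f$ and any optimizer acting on the averaged gradients. This includes squared error and bitwise cross-entropy. Direct feedback alignment (Nøkland, 2016) also has order one for these losses. So do the first-order weak-nudging limits of DFC, predictive coding and equilibrium propagation, since they are linear in the output error. Rescaling polynomially bounded updates to norm one changes $\tau$ only polynomially.

**A ring task.** Let $n=3\ell+1\ge7$, draw $y$ uniformly, and set

$$\beta_i=y_{i-1}\oplus y_i\oplus y_{i+1},\qquad i\in\mathbb Z_n.\tag{7}$$

The learner must recover $y$ from the bits $\beta_i$, which it sees in an unknown fixed order $\pi$. Here and below, $D$ input bits are encoded as

$$x=\big(1,(-1)^{\beta_{\pi(1)}},\dots,(-1)^{\beta_{\pi(D)}}\big)/\sqrt{D+1}.$$

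**Theorem 5.** *Fix $r\ge1$. For infinitely many $n$, there is a family of tasks indexed by an input permutation $\pi$ with the following properties. For $r=1$, it is the ring task.*

*(a) Every task has $h=0$ for a program of polynomial size, at level $k=5$ if $r=1$ and $k=4r+2$ otherwise. After polynomially many rounds, a polynomial-size network from Theorem 1, stopped at a random trial, predicts all $n$ bits correctly with probability at least $0.99$. It tolerates either kind of noise at an inverse-polynomial level.*

*(b) Let $\pi$ be uniform and $0<\tau\le1$. Under Gaussian noise, or under suitably chosen bounded errors, any rule of order $r$ with $T\ge1$ rounds predicts each bit correctly with probability at most*

$$\frac12+\frac3\tau\sqrt{\frac{Tn^r}{\Lambda}}.$$

*Here $\Lambda\ge3^{(n-1)/3}$ for $r=1$, and $\Lambda\ge2^{\Omega(\sqrt n)}$ otherwise. For bounded errors, the bound persists if each update function is only uniformly within $\tau/2$ of an admissible function of order $r$.*

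The proof is in Appendix B. The last clause covers nudging of finite strength whenever the nonlinear part of the update stays below the noise floor. The case $r>1$ shows that keeping any fixed number of terms in the response to the output error still fails on some tasks that saturating feedback learns.

## 5. Discussion

In the setting studied here, the strength of feedback is a computational resource. A linear feedback path that saturates its targets supplies joint statistics of the label. A stack of neurons that predict these statistics attains the guarantee of a convex relaxation, and the fan-in of the feedback sets the level of that relaxation.

The results do not cover the original steady-state Strong-DFC algorithm. Our overshooting target keeps the control informative about bits that are already correct. Our delay lets each layer learn from free presynaptic activity, whereas a fully clamped steady state could be fitted by copying. Control is minimized in the sense of Corollary 2, and we do not claim that the updates follow the gradient of the control cost. The polynomial bounds are also large, and the width grows as $n^k$.

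The lower bound has limits too. It does not apply to noiseless small-batch gradient descent, which can emulate general learning algorithms on specially designed networks (Abbe & Sandon, 2020; Abbe et al., 2021). Nor does it exclude gradient training with the auxiliary targets $c(y)$. Those are the targets that strong feedback produces from the neurons' own nonlinearity. Whether a controller without overshoot can produce equally useful targets remains open.

## Appendix A. Proofs for Section 3

Lemma S1 identifies the controlled activity. Lemma S2 shows that each layer competes with any fixed weights of bounded norm, however the lower layers change. Lemma S3 constructs fixed weights that improve any estimate whose Hamming error is noticeably above the hinge loss. We then sum these improvements over depth.

Designate one tuned neuron per pattern in each layer. In layer $L$, we add the missing neurons for the analysis, with zero initial weights. They affect nothing else. Let $p_i\in[0,1]^N$ be the free activity of the designated neurons in layer $i$. Write $c=c(y)$ and $\langle\!\langle f\rangle\!\rangle=T^{-1}\sum_t\mathbb E_{\mu_t}f$.

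The parameter choices give

$$\|\mathbf s_i\|\le R,\qquad \tau\le1,\qquad 2\eta\sqrt NRM\le\tfrac12,\qquad 3\sqrt N\le T/2.\tag{8}$$

### A.1. Controlled activity and plasticity

**Lemma S1.** *After every controlled step, a neuron tuned to $(S,\sigma)$ has activity $c_{S,\sigma}(y)$.*

*Proof.* By (5), $\mathbf q\cdot\bar y\ge1$ if $y_S=\sigma$. Otherwise, $\mathbf q\cdot\bar y\le|S|-1-k\le-1$. Also $|\mathbf q\cdot\mathbf r_L|\le k^2$. Hence, at every step, $\mathbf q\cdot\mathbf e\ge1$ in the first case and $\mathbf q\cdot\mathbf e\le-1$ in the second. By (4), $\mathbf q\cdot\mathbf u$ has the same sign and magnitude at least $g$.

A controlled step changes a row $\mathbf w$ of forward weights by at most $2\eta R$. Thus $\|\mathbf w\|\le1+2\eta RMT\le T$, and $|\mathbf w\cdot\mathbf s|\le RT\le g-1$. The total input is therefore at least $1$ in the first case and negative in the second. ∎

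**Lemma S2.** *Let $J$ be a set of designated neurons in one layer, and let $W$ be their current weights. For every fixed $W^*$ with $\|W^*\|_F\le2\sqrt N$,*

$$\Big\langle\!\!\Big\langle\sum_{m<M}\|c_J-\phi(W\mathbf s[m])\|^2\Big\rangle\!\!\Big\rangle\le\Big\langle\!\!\Big\langle\sum_{m<M}\|c_J-W^*\mathbf s[m]\|^2\Big\rangle\!\!\Big\rangle+\rho,\qquad\rho=\frac{\varepsilon}{2L}.$$

*Proof.* Let $a\in[0,1]$, $v,v^*\in\mathbb R$ and $\delta=a-\phi(v)$. Since $\phi$ is the projection onto $[0,1]$, we have $\delta\,(v-\phi(v))\le0$. Consequently,

$$2\delta(v-v^*)\le-2\delta^2+2\delta(a-v^*)\le-\delta^2+(a-v^*)^2.\tag{9}$$

By Lemma S1, the update is $W^+=W+\eta(\mathbb E\,\boldsymbol\delta\mathbf s^T+\Xi)$ with $\boldsymbol\delta=c_J-\phi(W\mathbf s)$. The term in parentheses has norm at most $2\sqrt NR$. By (8), at all times,

$$\|W-W^*\|_F\le3\sqrt N+2\eta\sqrt NRMT\le T.$$

Expanding the square and applying (9) to each neuron gives

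$$\|W^+-W^*\|_F^2\le\|W-W^*\|_F^2+\eta\,\mathbb E\big[\|c_J-W^*\mathbf s\|^2-\|\boldsymbol\delta\|^2\big]+2\eta\tau T+4\eta^2NR^2.$$

Sum over the $MT$ controlled steps and divide by $\eta T$. The remainder is at most

$$\frac{9N}{\eta T}+2\tau MT+4\eta MNR^2.$$

Each of these three terms is at most $\varepsilon/(6L)$. ∎

### A.2. An affine map that improves the estimate

Let $\mathcal V$ be the affine space defined by the normalization and consistency equations of $\mathcal P_k$, together with $Ap=b$. It contains $c(y)$ for every label that occurs. Let $U$ be the orthogonal projection onto $\mathcal V$.

**Lemma S3.** *For every example $(x,y)$, every $p\in[0,1]^N$ and every $\gamma>0$,*

$$\|c-U(p)-\gamma\Theta x\|^2\le\|c-p\|^2-2\gamma\big(\Delta(p,y)-h(x,y)\big)+\gamma^2(C^2+B^2).$$

*Proof.* Put $\zeta=\|p-U(p)\|$ and $\kappa=4N^{3/2}$. We use four facts:

1. $U(c)=c$ and $\|c-U(p)\|^2\le\|c-p\|^2-\zeta^2$.
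2. $\|U(p)-p\|\le\zeta$.
3. $\|Ap-b\|\le2B\zeta$.
4. Some $\tilde p\in\mathcal P_k$ satisfies $\|\tilde p-p\|\le\kappa\zeta$.

The first three follow directly from the definition of $U$. For the fourth, we mix with the uniform distribution, as in Raghavendra & Steurer (2009). Its marginals $p^0_{S,\sigma}=2^{-|S|}$ are at least $1/N$, while the entries of $U(p)$ are at least $-\zeta$. With $\omega=N\zeta$, the vector

$$\tilde p=\frac{U(p)+\omega p^0}{1+\omega}\tag{10}$$

is nonnegative, normalized and consistent. It therefore lies in $\mathcal P_k$, and $\|\tilde p-p\|\le\zeta+\omega\sqrt N\le\kappa\zeta$.

Now evaluate the objective in (3) at $\tilde p$. This gives

$$\langle\Theta x,c-\tilde p\rangle\ge\Delta(\tilde p,y)-\|A\tilde p-b\|-h.$$

The function $\Delta(\cdot,y)$ is $\sqrt n$-Lipschitz, and $\|\Theta x\|\le B$. Facts 2–4 give $\|A\tilde p-b\|\le B(\kappa+2)\zeta$ and $\|\tilde p-U(p)\|\le(\kappa+1)\zeta$. Therefore

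$$\langle\Theta x,c-U(p)\rangle\ge\Delta(p,y)-h-\big(\kappa\sqrt n+B(2\kappa+3)\big)\zeta\ge\Delta(p,y)-h-C\zeta.$$

By fact 1,

$$\|c-U(p)-\gamma\Theta x\|^2\le\|c-p\|^2-\zeta^2-2\gamma\big(\Delta(p,y)-h\big)+2\gamma C\zeta+\gamma^2B^2.$$

The claim follows from $-\zeta^2+2\gamma C\zeta\le\gamma^2C^2$. ∎

### A.3. Proofs of Theorem 1 and Corollary 2

Set $\gamma=\varepsilon/(4MC^2)$. For layer $i+1$, choose $W^*$ to compute $U(p)+\gamma\Theta x$, where $p$ is the current activity of the designated neurons in layer $i$. All other presynaptic neurons receive weight zero.

The linear part of $U$ is an orthogonal projector, $\|U(0)\|\le\|c\|\le\sqrt N$, and $\gamma B\le1$. Hence $\|W^*\|_F^2\le2N+1\le4N$, and Lemma S2 applies.

At $m=0$, both the weights and the activities are those of the free state. The left side of Lemma S2 is thus at least

$$\mathcal E_{i+1}:=\langle\!\langle\|c-p_{i+1}\|^2\rangle\!\rangle.$$

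On the right side, Lemma S3 with $p=p_i$ bounds the term $m=0$. For $m\ge1$, Lemma S1 gives $p=c$, so each term is at most $\gamma^2B^2$. Write $\Delta_i=\langle\!\langle\Delta(p_i,y)\rangle\!\rangle$ and $\bar h=\langle\!\langle h\rangle\!\rangle$. Since $C^2+MB^2\le2MC^2$,

$$\mathcal E_{i+1}\le\mathcal E_i-2\gamma(\Delta_i-\bar h)+2M\gamma^2C^2+\rho.$$

Sum over $1\le i<L$, using $\mathcal E_1\le N$ and $\mathcal E_L\ge0$. Some layer $i_*$ must satisfy

$$\Delta_{i_*}\le\bar h+\frac{N}{2\gamma(L-1)}+M\gamma C^2+\frac{\rho}{2\gamma}\le\bar h+\frac{3\varepsilon}{4}.\tag{11}$$

Each of the three error terms is at most $\varepsilon/4$, by the choice of $\gamma$ and because $\gamma(L-1)\ge2N/\varepsilon$.

It remains to carry this accuracy to the output. Let $\mathcal L_i$ be half the average squared error of the singleton coordinates of $p_i$. Every coordinate error has magnitude at most one, so $\mathcal L_i\le\Delta_i$.

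Apply Lemma S2 to the singleton neurons of layer $i+1$, with $W^*$ copying those of layer $i$. These weights make no error for $m\ge1$. Hence $\mathcal L_{i+1}\le\mathcal L_i+\rho/2$, and (11) yields

$$\mathcal L_L\le\Delta_{i_*}+L\rho/2\le\bar h+\varepsilon.$$

This proves Theorem 1. ∎

For Corollary 2, note that trials without control leave the weights unchanged. If there were $T$ mistakes, we could apply Theorem 1 to those $T$ trials alone. Each has $\mathcal L\ge1/4$, while their average loss is at most $1/5$, a contradiction. ∎

### A.4. Proof of Proposition 3

**(a)** This is the standard junction-tree argument. Fix $x$ and take a tree decomposition with bags of size at most $k$. Every singleton, and every pattern with a nonzero score, lies in a bag.

Given $p\in\mathcal P_k$, sample the root bag from $p$. Then sample each further bag from $p$, conditionally on its overlap with its parent. Consistency and the running intersection property give a random $z$ whose bag marginals are those of $p$. The objective in (3) at $p$ equals its expectation at $c(z)$, so the maximum is attained at an integral point.

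**(b)** Delete redundant rows of $A_0$, and identify $\mathcal P_1$ with $[0,1]^n$ through $z_j=p_{j,1}$. Consider the affine function

$$f(z)=\Delta(p,y)+n\langle\Theta_0x,z-y\rangle.$$

It is nonpositive at every feasible integer point, because any such point other than $y$ scores at least one less than $y$. By total unimodularity, the polytope $\{z\in[0,1]^n:A_0z=b_0\}$ is integral (Schrijver, 1986). The maximum of $f$ on it is therefore zero.

An optimal simplex basis $I$ supplies multipliers $\lambda=(A_{0,I})^{-T}(\nabla f)_I$ such that $f(z)\le\langle\lambda,A_0z-b_0\rangle$ on the whole cube. The entries of $(A_{0,I})^{-1}$ lie in $\{0,\pm1\}$, so

$$\|\lambda\|\le n\|\nabla f\|\le\lambda_0:=n\big(\sqrt n+n\|\Theta_0\|_F\big).$$

Take the score $n\langle\Theta_0x,z\rangle$ and the constraints $Ap-b=\lambda_0(A_0z-b_0)$. Then $h=0$ and $\|A\|_{\rm op}\le n\lambda_0$. ∎

### A.5. Proof of Theorem 4

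Write $X(p)=\mathrm{Id}+X_0p$ with $X_0$ linear. Each set $S$ arises as $I\triangle J$ for at most $N$ ordered pairs. By Cauchy–Schwarz,

$$\|X_0p\|_F^2\le N2^k\|p\|^2\le N^2\|p\|^2.$$

Moreover, $X(p^0)=\mathrm{Id}$, and $X(c)=vv^T\succeq0$ with $v_I=(-1)^{\sum_{j\in I}y_j}$.

Put $\nu=\|Z(p)\|_F$. Then $N\nu$ is the distance from $X(p)$ to the positive semidefinite cone. Thus $\nu\le\|p-c\|\le\sqrt N$, and the enlarged presynaptic vector still has norm at most $R$.

Define $V(p)=p-X_0^*Z(p)/N$, where $X_0^*$ is the adjoint. We have $\langle X(p),Z(p)\rangle=N\nu^2$ and $\langle X(c),Z(p)\rangle\le0$. It follows that

$$\|V(p)-p\|\le\nu,\qquad\|c-V(p)\|^2\le\|c-p\|^2-\nu^2.$$

Let $\zeta_0=\|p-U(p)\|$. We verify the four facts of Lemma S3 for

$$U^+=\tfrac12(U+V),\qquad\zeta^2=\tfrac12(\zeta_0^2+\nu^2).$$

Fact 1 follows from $Z(c)=0$ and convexity. Facts 2 and 3 follow from $\zeta_0+\nu\le2\zeta$. For fact 4, observe that $X(U(p))\succeq-N(\zeta_0+\nu)\,\mathrm{Id}$. The mixture (10) with $\omega=N(\zeta_0+\nu)$ therefore lies in $\mathcal P_k^+$, and its distance from $p$ is at most $\zeta_0+\omega\sqrt N\le\kappa\zeta$.

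Hence Lemma S3 holds for $U^+$ and $\mathcal P_k^+$. The map $U^+(p)+\gamma\Theta x$ is linear in the enlarged presynaptic vector, and its weights have squared Frobenius norm at most $N+N/4+N/4+1\le4N$. Section A.3 now applies unchanged. ∎

### A.6. Continuous time

Consider the dynamics $\dot{\mathbf v}_i=-\mathbf v_i+W_i\mathbf s_i+Q_i\mathbf u$, with $\mathbf r_i=\phi(\mathbf v_i)$. Insert fixed relay layers $\dot{\mathbf r}'_i=-\mathbf r'_i+\mathbf r_i$, and set $\mathbf s_{i+1}=(\mathbf r'_i,x,1)$. Replace the sum in (4) by an integral with a nonnegative kernel.

Each trial starts at the free steady state and applies control for a time $\theta$, with the weights held fixed. The weights then change by $\eta$ times the time average of $(\mathbf r_i-\phi(W_i\mathbf s_i))\mathbf s_i^T$, without further noise.

**Proposition S4.** *Take the assumptions and parameters of Theorem 1 with $M=1$ and $\tau=\varepsilon/(12LT)$. If $\theta=\tau/(4\sqrt NR^2T)$ and $g\ge2(RT+1)/\theta^2$, then (6) holds for this system.*

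*Proof.* As before, each row has norm at most $T$, and $\mathbf q\cdot\mathbf u$ has the correct sign and magnitude at least $g$. At time $t$, the initial voltage and the forward input together contribute at most $RT$ in magnitude to the voltage of a tuned neuron. The feedback contributes at least $g(1-e^{-t})$ in magnitude. The neuron is therefore clamped on $[\theta^2,\theta]$.

Throughout the pulse, $\|\mathbf s(t)-\mathbf s(0)\|\le R\theta$. On $[\theta^2,\theta]$, the integrand for one row thus differs from the discrete update direction by at most $R^2T\theta+R\theta$. On the remaining fraction $\theta$ of the pulse, it differs by at most $2R$.

The averaged discrepancy on the designated rows has Frobenius norm at most $4\sqrt NR^2T\theta=\tau$. It is an admissible perturbation, since Sections A.1–A.3 need the updates of those rows only. ∎

## Appendix B. Proof of Theorem 5

### B.1. A lower bound for rules of order $r$

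**Lemma S5.** *Let the $D$ input bits be uniform. Suppose that the XOR of any nonempty set of at most $r$ label bits is the XOR of between $\ell$ and $D-\ell$ input bits. Then the bound in Theorem 5(b) holds with $\Lambda=\binom D\ell$.*

*Proof.* Expand an admissible function as

$$G(x,y)=\sum_{|J|\le r}G_J(x)(-1)^{\sum_{j\in J}y_j}.$$

Parseval's identity in $y$ gives $\sum_J\|G_J(x)\|^2\le1$.

For uniform $\pi$ and $J\ne\emptyset$, the character indexed by $J$ equals a parity of the observed bits. Its support is uniform among at least $\Lambda$ sets. Bessel's inequality in $x$, followed by Cauchy–Schwarz over the at most $n^r$ nonempty sets $J$, gives

$$\mathbb E_\pi\big\|\mathbb E\,G(x,y)-\mathbb E\,G_\emptyset(x)\big\|^2\le n^r/\Lambda.\tag{12}$$

Define a reference run in which each population average is replaced by $\mathbb E\,G_\emptyset(x)$, with noise added only in the Gaussian model. This run is independent of $\pi$. By Bessel's inequality again, its predictor has expected accuracy at most $\frac12+\frac12\Lambda^{-1/2}$ on each bit. Put $a=\sqrt{Tn^r/\Lambda}/\tau$.

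*Bounded errors.* Return the reference answers for as long as they are within tolerance. Apply (12) and Markov's inequality to the queries of the reference run. The probability that some difference in (12) has norm above $\tau/2$ is at most $\min(1,4a^2)\le2a$. Outside this event, the true and reference runs coincide. The unused tolerance $\tau/2$ absorbs the approximation allowed in the last clause of the theorem.

*Gaussian noise.* By the chain rule and (12), the Kullback–Leibler divergence of the reference transcript from the true transcript is at most $a^2/2$ on average over $\pi$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $a/2$.

In both cases, the accuracy is at most $\frac12+\frac12\Lambda^{-1/2}+2a\le\frac12+3a$. ∎

### B.2. The ring

Sums of bits below are taken modulo two. Summing all the equations (7) gives $\sum_i\beta_i=\sum_iy_i$. The $3\ell$ sites other than $j$ split into consecutive triples, so

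$$y_j=\sum_i\beta_i+\sum_{a=0}^{\ell-1}\beta_{j+2+3a}.$$

The map $y\mapsto\beta$ is therefore a bijection, and each $y_j$ is a parity of $n-\ell$ uniform input bits. Lemma S5 applies with $r=1$ and $\Lambda=\binom{3\ell+1}{\ell}\ge3^\ell$.

For the program, let $F(x,z)$ be $-n$ times the number of equations (7) violated by $z$. The indicator that an equation $\sum_{j\in S}z_j=\beta_i$ fails is

$$\tfrac12\sum_\sigma\big(1-(-1)^{\beta_i}(-1)^{\|\sigma\|_1}\big)\,c_{S,\sigma}(z).\tag{13}$$

Its coefficients are linear in $x$ and polynomially bounded, so the program has polynomial size.

The bags $\{1,2,j,j+1,j+2\}$, for $3\le j\le n-2$, form a path decomposition that contains every equation. Every $z\ne y$ violates at least one equation. Proposition 3(a) thus gives $h=0$ at level $5$.

### B.3. Tasks that defeat every fixed order

We hide the partial sums of long parities behind masks that no $r$ labels can cancel. The masks use a set system of the kind introduced by Nisan & Wigderson (1994).

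Take a prime $P\ge2r$ and put $\ell=\lfloor P/(2r)\rfloor$. Let $\Omega=\{0,\dots,2r-1\}\times\mathbb F_P$. The $P^2$ lines $\{(j,s+tj):0\le j<2r\}$, with $s,t\in\mathbb F_P$, have $2r$ points each. Two distinct lines share at most one point. Since $2rP\ell\le P^2$, we can assign a different line $\Gamma(a,i)$ to each $(a,i)\in\Omega\times[\ell]$.

The input consists of a block of uniform bits $\beta_{a,1},\dots,\beta_{a,\ell}$ for each $a\in\Omega$, together with $\ell$ unused uniform bits. The labels are

$$y_a=\sum_{j\le\ell}\beta_{a,j},\qquad y_{a,i}=\sum_{j\le i}\beta_{a,j}+\sum_{a'\in\Gamma(a,i)}y_{a'}.$$

Thus $D=(2rP+1)\ell$ and $n=2rP(\ell+1)=\Theta(P^2)$.

**Hardness.** Consider a nonempty sum of at most $r$ distinct labels. If all have the form $y_a$, the sum contains a full input block.

Otherwise, it includes some $y_{a,i}$. Among the $2r$ blocks indexed by $\Gamma(a,i)$, the partial sum in $y_{a,i}$ touches at most one, and each other label touches at most two. Since $1+2(r-1)<2r$, some block survives in full.

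In both cases the unused bits are absent, so the sum involves between $\ell$ and $D-\ell$ input bits. Lemma S5 applies with $\Lambda\ge(2rP+1)^\ell\ge2^{\Omega(\sqrt n)}$.

**A tight program.** For a candidate label $z$, define

$$f_{a,0}(z)=0,\qquad f_{a,i}(z)=z_{a,i}+\sum_{a'\in\Gamma(a,i)}z_{a'}.$$

The true label satisfies

$$f_{a,i}(z)+f_{a,i-1}(z)=\beta_{a,i},\qquad z_a+f_{a,\ell}(z)=0.\tag{14}$$

Each equation involves at most $k=4r+2$ label bits. A point $p\in\mathcal P_k$ assigns a well-defined probability to every event on at most $k$ bits. Let $\Sigma$ be the sum of the probabilities that the equations (14) are violated.

If $f_{a,i}(z)$ differs from its true value, then either $f_{a,i-1}(z)$ does too, or the equation linking them fails. These three events together involve at most $k$ bits, so the union bound is valid under $p$. By induction along each chain, and then by its final equation, every $f_{a,i}$ and every $z_a$ is wrong with probability at most $\Sigma$.

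One further union bound, on $2r+1$ bits, shows that $z_{a,i}$ is wrong with probability at most $(2r+1)\Sigma$. Hence

$$\Delta(p,y)\le(2r+1)\,n\,\Sigma.$$

Take the score to be $-(2r+1)n$ times the number of violated equations. Then $\langle\Theta x,p-c(y)\rangle=-(2r+1)n\Sigma$, so $h=0$. By (13), the program has polynomial size.

### B.4. Learning in the same noise model

Apply Theorem 1 with $M=1$, $\varepsilon=1/800$, and every $\mu_t$ equal to the population distribution. At a uniformly random trial, the probability of predicting any bit incorrectly is at most $4\varepsilon=0.005$.

The per-example update direction for the whole network has norm at most $R\sqrt{LK}$. After normalization to norm one, the permitted perturbation is therefore still inverse-polynomial. This proves part (a) for bounded errors.

The numbers of weights and rounds are also polynomial. Gaussian noise with a sufficiently small inverse-polynomial standard deviation therefore respects the perturbation bound in every round, with probability at least $0.995$. The total error probability is at most $0.01$. ∎
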